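# A One-Estimate Convergence Proof for Curvature-Aware Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware zeroth-order optimization (CAZO) estimates gradients from finite differences along Gaussian directions with an adaptive covariance. Its convergence theorem gives an $\mathcal O(1/\sqrt T)$ rate for smooth nonconvex losses. The existing proof bounds the bias and the second moment of the estimator separately and then recombines them. We give a shorter proof that needs a single mean-square estimate, by viewing CAZO as gradient descent with step $1/L$ and an error. The proof is self-contained, uses no smoothed loss or second derivatives, and recovers the published step size and constants. It also repairs a moment calculation that is valid only when the covariance bound $\beta_u$ is at most $1$. The published inequality holds for all $\beta_u$ up to an explicit threshold, which is at least four times the dimension, and it can fail for every larger $\beta_u$. With a corrected constant, our theorem holds for all $\beta_u$.

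## 1. Introduction

Zeroth-order (ZO) methods optimize a model through loss values alone, which makes them useful when backpropagation takes too much memory. Zhang et al. [1] introduced CAZO for test-time adaptation in this setting. It draws perturbations from a Gaussian whose diagonal covariance changes during the run. Their Theorem 1 bounds the average squared gradient norm after $T$ steps by $\mathcal O(1/\sqrt T)+\mathcal O(\epsilon^2)$, where $\epsilon$ is the perturbation scale.

The difficulty is that the estimator is both noisy and biased. The proof in [1] bounds the finite-difference remainder once in the mean and again in the second moment. It then has to absorb a product of the bias and the gradient norm, a step that is left to a suitable choice of $\epsilon$.

In this work, we complete the square in the descent inequality before taking any expectation. The estimator then appears in only one expression, its rescaled distance from the true gradient. One bound on that distance and a telescoping sum prove the theorem.

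Our contributions are as follows:

- We prove the convergence theorem of CAZO from one estimate. The $\mathcal O(\epsilon^2)$ term is explicit and uniform in $T$, and $\epsilon$ need not be small.
- We find the largest covariance bound for which the published constants are valid. Beyond it we give a counterexample, and our theorem supplies a corrected bound.

## 2. Related work

### 2.1. Convergence of ZO Methods

Known analyses mostly follow two routes. *1) Smoothing:* Nesterov and Spokoiny [2] and Ghadimi and Lan [3] treat the estimator as an unbiased gradient of a smoothed loss, bound its second moment, and transfer the result to the original loss. Dbouk et al. [4] give a recent proof of this kind. In CAZO the smoothed loss would change with the covariance at every step. *2) Direct expansion:* The estimator is written as a linear function of the gradient plus a remainder, as in [1] and in Ye [5]. We use this decomposition too.

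The closest earlier theorem is that of HiZOO [6], which treats the same anisotropic estimator with a different covariance update. Its constant is already linear in the dimension.

### 2.2. Inexact Gradient Methods

Ajalloeian and Stich [7] and Demidovich et al. [8] give short analyses of biased SGD. Applying either requires verifying two conditions on the estimator, one for its mean and one for its fluctuations.

Our starting inequality is Eq. (2.3) of Friedlander and Schmidt [9]. Rescaling an estimator so that its error contracts in mean square is an idea from gradient compression [10]. Using Young's inequality with a parameter comparable to the contraction gap is standard in error feedback [11]. These ingredients are not new. Our contribution is to combine them into a one-estimate proof for CAZO and to determine the range of its constants. No result from these papers is assumed below.

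## 3. Preliminaries on CAZO

Let $\mathcal L(x;\theta)$ be the loss of $\theta\in\mathbb R^d$ on a sample $x$. The population loss $\mathcal L(\theta)=\mathbb E_x\mathcal L(x;\theta)$ is finite and bounded below, and $\nabla\mathcal L(\theta)=\mathbb E_x\nabla\mathcal L(x;\theta)$. The run starts from a fixed $\theta_1$, and we put $\Delta=\mathcal L(\theta_1)-\inf\mathcal L$.

At step $t$, the past determines a diagonal covariance $\Sigma_t$, written $\tilde H_t^{-1}$ in [1]. Given the past, CAZO independently draws a fresh sample $x_t$ and directions $u_1,\dots,u_k\sim\mathcal N(0,\Sigma_t)$. It then sets

$$
\hat g_t=\frac1k\sum_{i=1}^k\frac{\mathcal L(x_t;\theta_t+\epsilon u_i)-\mathcal L(x_t;\theta_t-\epsilon u_i)}{2\epsilon}\,u_i,
\qquad
\theta_{t+1}=\theta_t-\eta\hat g_t. \tag{1}
$$

The covariance comes from an exponential moving average (EMA) of entrywise squares, with $0<\nu\le1$:

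$$
D_t=(1-\nu)D_{t-1}+\nu\hat g_{t-1}^2,
\qquad
\Sigma_t^{-1}=\operatorname{diag}\Big(\frac{D_t}{1-(1-\nu)^t}\Big). \tag{2}
$$

The proof in [1] uses only bounds on $\Sigma_t$, not the form of (2). We therefore allow any rule that determines $\Sigma_t$ from the past, including (2) with clipping. We write $g_t=\nabla\mathcal L(\theta_t)$, and $\mathbb E_t$ denotes expectation given the past.

## 4. Methodology

### 4.1. CAZO as Gradient Descent with an Error

Put $h=L\eta$ and $e_t=g_t-h\hat g_t$, where $L$ is the smoothness constant. Then (1) reads

$$
\theta_{t+1}=\theta_t-\tfrac1L(g_t-e_t).
$$

Such a step lowers the loss by at least $(\|g_t\|^2-\|e_t\|^2)/(2L)$. It therefore suffices to show that $e_t$ is slightly shorter than $g_t$ in mean square, up to small additive terms.

### 4.2. What the Reduction Removes

The cross term and the quadratic term of the descent inequality both sit inside $\|e_t\|^2$. As a result, the finite-difference remainder is estimated once and separated once.

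| Route | Estimates on $\hat g_t$ | Further steps |
|---|---|---|
| Smoothing [2–4] | Mean and second moment | Compare the smoothed and original losses |
| Bias and variance [1, 7, 8] | Bias, and variance or second moment | Separate the remainder in the second moment, then absorb the bias in the cross term |
| This paper | Mean square of $e_t$ | Separate the remainder once |

## 5. Convergence analysis

We use the three assumptions of [1].

**Assumption 1 (Smoothness).** For every $x$, the gradient of $\mathcal L(x;\cdot)$ is $L$-Lipschitz.

**Assumption 2 (Data variance).** For every $\theta$, we have $\mathbb E_x\|\nabla\mathcal L(x;\theta)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Covariance range).** The diagonal entries of every $\Sigma_t$ lie in $[\beta_l,\beta_u]$, where $0<\beta_l\le\beta_u<\infty$.

The square in Assumption 2 is missing from the statement in [1]. It is used in the proof there, and it is necessary (Sec. 6.2). Define

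$$
M=\frac{k+d+1}{k}\,\beta_u^2,
\qquad
R^2=\tfrac14L^2\epsilon^2\beta_u^3\,d(d+2)(d+4).
$$

We begin with the only estimate needed on $\hat g_t$.

**Lemma 1 (Error of the rescaled estimator).** *Under Assumptions 1–3, for all $h>0$ and $0<\delta<1$,*

$$
(1-\delta)\,\mathbb E_t\|g_t-h\hat g_t\|^2
\le(1-2h\beta_l)\|g_t\|^2+h^2M\big(\|g_t\|^2+\sigma^2\big)+\frac{h^2R^2}{\delta}. \tag{3}
$$

Summing this estimate gives the rate.

**Theorem 1 (Convergence rate of CAZO).** *Let Assumptions 1–3 hold. Take $T\ge2$, any $B>M/4$, and $\eta=\dfrac{\beta_l}{2LB\sqrt T}$. Then for every $\epsilon>0$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{4LB\Delta}{\beta_l^2(\sqrt T-1)}+\frac{\sigma^2}{\sqrt T-1}+C\epsilon^2, \tag{4}
$$

*where $C=\dfrac{L^2\beta_u^3\,d(d+2)(d+4)}{(2-c)\beta_l^2}$ and $c=\max\{1,M/(2B)\}$.*

**The published statement.** Theorem 1 of [1] is (4) with $B=d(d+2)\beta_u$. Its loss gap is the initial gap, as the end of its proof shows. For this $B$, the condition $B>M/4$ becomes

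$$
\beta_u<\beta_*:=\frac{4k\,d(d+2)}{k+d+1},
\qquad\text{and}\qquad \beta_*\ge4d.
$$

This range contains every case in which the calculation of [1] is valid. That calculation uses $\mathbb E\|u\|^4\le d(d+2)\beta_u$. For $\Sigma_t=\beta_uI$ the true value is $d(d+2)\beta_u^2$, so the step requires $\beta_u\le1$. Sec. 6.1 covers the endpoint $\beta_u=\beta_*$ and shows that the published inequality can fail above it.

**All values of $\beta_u$.** The choice $B=d(d+2)\beta_u\max\{1,\beta_u\}$ is always allowed. It gives the published theorem for $\beta_u\le1$, and the theorem with the missing square restored for $\beta_u>1$. The choice $B=M/2$ is also always allowed, and replaces the factor $d(d+2)$ by one of order $1+d/k$.

The complete proofs of Lemma 1 and Theorem 1 are in Sec. 8.

## 6. Examples

This section shows that the restrictions above are needed. It plays no part in the proof of Theorem 1.

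### 6.1. Sharpness of the Threshold

**Proposition 1.** *Use the step size of Theorem 1.*

*(a) If $B=M/4$, then (4) still holds under Assumptions 1–3, with $C$ allowed to depend on $T$.*

*(b) If $0<B<M/4$, $\beta_l=\beta_u$ and $\sigma>0$, there is a quadratic loss satisfying Assumptions 1–3 with the following property. For every large $T$ and every $C$, inequality (4) fails for all sufficiently small $\epsilon$.*

Taking $B=d(d+2)\beta_u$ shows that $\beta_*$ is the exact threshold for the published constants. The proof is in Sec. 9.1.

### 6.2. Role of the Assumptions

Without the square in Assumption 2, the left side of (4) can be infinite. Also, the unclipped rule (2) cannot satisfy Assumption 3 almost surely for all $t$. That assumption therefore has to be enforced, for example by clipping, which our formulation allows. Both facts are proved in Sec. 9.2.

## 7. Conclusion

We derived the convergence rate of CAZO from one mean-square estimate and a telescoping sum. The argument gives the published constants up to their exact threshold in $\beta_u$, and a corrected bound for every $\beta_u$.

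## References

[1] J. Zhang, S. Yin, P. Liu, R. Ying, and F. Wen. Curvature-aware zeroth-order optimization for memory-efficient test-time adaptation. arXiv:2608.12279, 2026.

[2] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

[3] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

[4] H. Dbouk, N. Gazagnadou, M. Reisser, and C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

[5] H. Ye. High-probability guarantees for random zeroth-order (stochastic) gradient descent. arXiv:2604.23613, 2026.

[6] Y. Zhao, S. Dang, H. Ye, G. Dai, Y. Qian, and I. W. Tsang. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. In *ICLR*, 2025.

[7] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

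[8] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik. A guide through the zoo of biased SGD. In *NeurIPS*, 2023.

[9] M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3), 2012. arXiv:1104.2373.

[10] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *JMLR*, 24(276), 2023.

[11] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

---

# Supplementary Material

## 8. Convergence Analysis of CAZO

By Assumption 1, each sample loss and the population loss satisfy

$$
|f(\theta+w)-f(\theta)-\nabla f(\theta)^\top w|\le\tfrac L2\|w\|^2. \tag{5}
$$

**Proof of Lemma 1.** Condition on the past and drop the index $t$. Write

$$
\hat g=AG+r,\qquad A=\frac1k\sum_{i=1}^ku_iu_i^\top,\qquad G=\nabla\mathcal L(x;\theta).
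$$

By (5) with $w=\pm\epsilon u_i$, the $i$-th difference quotient in (1) is within $L\epsilon\|u_i\|^2/2$ of $u_i^\top G$. Convexity of the squared norm gives

$$
\mathbb E\|r\|^2\le\tfrac14L^2\epsilon^2\,\mathbb E\|u_1\|^6\le R^2,
$$

since a standard Gaussian vector $z$ has $\mathbb E\|z\|^6=d(d+2)(d+4)$.

The matrix $\mathbb E[\|u_1\|^2u_1u_1^\top]$ is diagonal by sign symmetry. Its $j$-th entry is $3\Sigma_{jj}^2+\sum_{m\ne j}\Sigma_{jj}\Sigma_{mm}\le(d+2)\beta_u^2$. Hence

$$
\mathbb E[A^2]=\tfrac1k\,\mathbb E[\|u_1\|^2u_1u_1^\top]+\tfrac{k-1}k\,\Sigma^2\preceq MI.
$$

Now $A$ is independent of $G$, with $\mathbb EA=\Sigma$, $\mathbb EG=g$ and $\mathbb E\|G\|^2\le\|g\|^2+\sigma^2$. Expanding the square,

$$
\mathbb E\|g-hAG\|^2\le(1-2h\beta_l)\|g\|^2+h^2M(\|g\|^2+\sigma^2). \tag{6}
$$

Young's inequality $(1-\delta)\|p+q\|^2\le\|p\|^2+\|q\|^2/\delta$, with $p=g-hAG$ and $q=-hr$, gives (3). ∎

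**Proof of Theorem 1.** Let $h=L\eta$, $a=h\beta_l$ and $e_t=g_t-h\hat g_t$, and let $X$ be the left side of (4). It is finite by Lemma 1 and induction, because $\|g_{t+1}\|\le2\|g_t\|+\|e_t\|$. By (5),

$$
2L\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)
\le-2h\,g_t^\top\hat g_t+h^2\|\hat g_t\|^2
=\|e_t\|^2-\|g_t\|^2.
$$

Summing over $t$ and taking expectations gives $X\le2L\Delta/T+\frac1T\sum_t\mathbb E\|e_t\|^2$. Multiply by $1-\delta$ and apply Lemma 1:

$$
(2a-\delta)X\le\frac{2L\Delta}T+h^2M(X+\sigma^2)+\frac{h^2R^2}\delta. \tag{7}
$$

The step size gives $h^2M=aM/(2B\sqrt T)\le ca/\sqrt T$, where $1\le c<2$. Take $\delta=(2-c)a$. This is allowed: $a^2\le h^2M$ implies $a\le c/\sqrt T$, so $0<\delta\le c(2-c)/\sqrt T<1$. Dividing (7) by $ca$ and using $c\ge1$,

$$
X\le\frac{4LB\Delta}{\beta_l^2\sqrt T}+\frac{X+\sigma^2}{\sqrt T}+\frac{R^2}{(2-c)\beta_l^2}.
$$

Solving for $X$, and using $\sqrt T/(\sqrt T-1)<4$ in the last term, gives (4). ∎

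## 9. More Details on the Examples

We keep the notation $h,a,e_t,X$ of Sec. 8 and put $\tau=1/\sqrt T$.

### 9.1. Proof of Proposition 1

*(a)* Here $h^2M=2a\tau$, so $a\le2\tau$. Replace the last update by the exact step $\theta_{T+1}=\theta_T-g_T/L$. This leaves $X$ unchanged and makes $e_T=0$. Since $1-2a+h^2M\ge(1-a)^2\ge0$, the bound (3) holds at $t=T$ without its $\sigma^2$ term. Thus (7) holds with $(1-1/T)\sigma^2$ in place of $\sigma^2$.

Taking $\delta=2a(1-\tau)/T\le1/T$ gives

$$
2a(1-\tau)\Big(1-\frac1T\Big)X\le\frac{2L\Delta}T+2a\tau\Big(1-\frac1T\Big)\sigma^2+\frac{h^2R^2}\delta.
$$

Divide by the coefficient of $X$ and use $2(1-1/T)\ge1$. The result is (4) with last term $TR^2/(2\beta_l^2(1-\tau)^2)$, which is a multiple of $\epsilon^2$.

*(b)* Here $\Sigma_t=\beta_uI$. Let

$$
\mathcal L(x;\theta)=\tfrac L2\|\theta\|^2+x^\top\theta,\qquad \theta_1=0,
$$

where $x=\pm\sigma v$ with equal probability for a fixed unit vector $v$. Assumptions 1–3 hold and $\Delta=0$. Central differences are exact for quadratics, so $r=0$ and the iterates do not depend on $\epsilon$. Moreover $g_{t+1}=e_t$, and (6) is an equality.

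Put $\lambda=M/(4B)>1$, so that $h^2M=2a\lambda\tau$. Then $m_t=\mathbb E\|g_t\|^2$ satisfies

$$
m_1=0,\qquad m_{t+1}=(1-p)m_t+2a\lambda\tau\sigma^2,\qquad p=2a(1-\lambda\tau).
$$

Since $a$ is a constant multiple of $1/\sqrt T$, we have $0<p<1$ for large $T$, and $pT\to\infty$. Therefore

$$
X=\frac{\lambda\sigma^2}{\sqrt T-\lambda}\Big(1-\frac{1-(1-p)^T}{pT}\Big)\sim\frac{\lambda\sigma^2}{\sqrt T}.
$$

For every large $T$ this strictly exceeds $\sigma^2/(\sqrt T-1)$. Fixing such a $T$ and letting $\epsilon\to0$ contradicts (4). ∎

### 9.2. The Two Claims of Sec. 6.2

**The square in Assumption 2.** In the preceding example, let $x$ be symmetric with $\mathbb E\|x\|\le\sigma^2$ and $\mathbb E\|x\|^2=\infty$. The unsquared assumption holds, but $\mathbb E\|g_2\|^2=h^2M\,\mathbb E\|x\|^2=\infty$.

**The unclipped EMA.** Fix the initial value $D_1$ and suppose that (2) satisfies Assumption 3 for all $t$. The estimate $\hat g_t$ is continuous in the directions and vanishes when they are all zero. The directions have a positive conditional density. Hence, for any $n$ and $\rho>0$, the event that $\|\hat g_t\|\le\rho$ for all $t\le n$ has positive probability.

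On this event every diagonal entry of $\Sigma_{n+1}^{-1}$ is at most

$$
\frac{(1-\nu)^n\|D_1\|_\infty+\rho^2}{\nu}.
$$

For large $n$ and small $\rho$ this is below $1/\beta_u$, contradicting Assumption 3. ∎
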